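# BELOW THE PREFIX ORACLE: A SQUARE-ROOT KRAFT INEQUALITY FOR CONDITIONAL DENSITY AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed dictionary of conditional densities must be weighted from $K$ labels. The standard guarantee is the prefix oracle, which is the main theorem of task-locked predictive adaptation. Its remainder is $\mathrm{KL}(\nu\|\pi)/(K+1)$ for a prior $\pi$ and a comparison vector $\nu$. A candidate is charged its code length, so the charges obey Kraft's inequality.

We show that batch prediction can go below these charges. We add one explicit correction step to the prefix average. Under the same assumptions, for every prior, comparison vector and budget, the remainder becomes

$$\frac1K\Big[\mathrm{KL}(\nu\|\pi)-\frac12\sum_j\nu_j\log\Big(1+\log_+\frac{\nu_j}{\pi_j}\Big)+8\Big].$$

The predictor is still one weight vector on the dictionary.

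The coefficient $1/2$ is optimal for rules that output weights. Charges $r_j$ are attainable up to a constant if $\sum_je^{-r_j}/\sqrt{1+r_j}\le1$. They are attainable only if $\sum_{r_j\le x}e^{-r_j}=O(\sqrt x)$ for large $x\le K$. For $M$ candidates and $K\ge\log M$, the minimax excess risk of weight rules is therefore $(\log M-\frac12\log\log M+O(1))/K$. At a budget near $\log_2M$, the lower bound extends to all estimators.

## 1 INTRODUCTION

Task-locked predictive adaptation (Anonymous, 2026) fixes the law of a task coordinate and learns the conditional law of the remaining coordinates. Source data supply a dictionary and a prior. Target labels only choose mixture weights. Theorem 1 of that paper bounds the expected conditional Kullback–Leibler risk of the average of the sequential Bayes predictors.

That bound comes from sequential coding. A candidate with prior mass $\pi_j$ is charged $\log(1/\pi_j)$. For cumulative log loss these charges cannot all be lowered, because Kraft's inequality already holds at the first prediction. A deployed predictor faces a different problem. It is scored once, after all labels have been read.

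We use this difference. If a good candidate ends with little posterior weight, the classical bound has slack. If it ends with substantial weight, the predictor can move toward it. The difficulty is that poor candidates also acquire weight by chance, and their errors can be correlated in ways the sample does not show. We give a step size for which moving toward all of them is affordable, with no bound on density ratios.

The resulting saving on a charge $\ell$ is $\frac12\log\ell$, up to a constant. Hidden correlation also limits the saving. Our lower bounds place the good candidate among groups of competitors that look equally good on the sample but fail together.

Our contributions are an explicit weight rule whose oracle remainder is below the KL term by an unbounded amount; a replacement for Kraft's inequality, which shows that the coefficient $1/2$ is optimal for every prior; and a lower bound showing that estimators outside the convex hull cannot improve this coefficient uniformly in the budget. Proofs are in the appendix.

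## 2 A DICTIONARY, A PRIOR AND A LABEL BUDGET

Let $O_i=(Z_i,U_i)$, $i=1,\dots,K$, be i.i.d. with an unknown law $P$, where $K\ge1$. The dictionary $h_1,\dots,h_M$ consists of conditional densities of $U$ given $Z$ with respect to a fixed measure. We write $h(O)=h(U\mid Z)$ and

$$A(h)=\mathbb E_Z\,\mathrm{KL}(P_{U|Z}\,\|\,h).$$

The prior $\pi$ is positive; candidates with zero prior are discarded. A *comparison vector* is a probability vector $\nu$ with $\sum_j\nu_jA(h_j)<\infty$. The law of $Z$ is unknown, and the target need not belong to the dictionary. Candidates may vanish. We put $x_+=\max(x,0)$ and $\log_+x=\log\max(x,1)$.

The result to be improved is the following inequality for the prefix average $\bar H_K$ (Anonymous, 2026, Theorem 1; Yang, 2000; Juditsky et al., 2008):

$$\mathbb EA(\bar H_K)\le\sum_j\nu_jA(h_j)+\frac{\mathrm{KL}(\nu\|\pi)}{K+1}.\tag{1}$$

A *weight rule* maps the sample to a convex combination of the candidates. It may use full knowledge of the dictionary and of $K$. A profile $(r_1,\dots,r_M)$ is *attainable at budget $K$* if every dictionary of size $M$ admits a weight rule $\widehat H$ with

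$$\mathbb EA(\widehat H)\le A(h_j)+r_j/K\qquad\text{for all }P\text{ and }j.$$

Taking a target with $A(h_j)=0$ shows that $r_j\ge0$.

## 3 POSTERIOR-CORRECTED PREFIX AVERAGING

### 3.1 Likelihood updating

Fix a tolerance $\delta_j\in[0,1/2]$ for each candidate. The default is $\delta_j=1/2$. The choice $\delta_j=0$ turns off the correction toward candidate $j$. Tilt the prior by

$$\tilde\pi_j=\pi_je^{-\delta_j}/\kappa,\qquad\kappa=\sum_k\pi_ke^{-\delta_k},$$

and form the usual posteriors and predictors:

$$w_{t,j}\propto\tilde\pi_j\prod_{i\le t}h_j(O_i),\qquad H_t=\sum_jw_{t,j}h_j,\qquad\bar H=\frac1K\sum_{t=0}^{K-1}H_t.$$

These are almost surely well defined whenever a comparison vector exists.

### 3.2 Step sizes and the corrected predictor

Replacing each $H_t$ by $(\lambda H_t+h_j)/(\lambda+1)$ would have raised the observed log score by

$$\widehat\Gamma_j(\lambda)=\sum_{t=0}^{K-1}\gamma_\lambda(R_{j,t}),\qquad\gamma_\lambda(r)=\log\frac{\lambda+r}{\lambda+1},\qquad R_{j,t}=\frac{h_j(O_{t+1})}{H_t(O_{t+1})}.$$

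For $\delta_j>0$, define

$$\lambda_j=\min\big\{\lambda\in\{1/\delta_j,\,2/\delta_j,\,4/\delta_j,\dots\}:\ \widehat\Gamma_j(\lambda)\le\delta_j\lambda\big\},\qquad\eta_j=\frac1{1+\lambda_j}.\tag{2}$$

For $\delta_j=0$, put $\eta_j=0$. The corrected predictor is

$$\widehat H=\sum_jw_{K,j}\big[(1-\eta_j)\bar H+\eta_jh_j\big].\tag{3}$$

Each trial in (2) costs $O(K)$ operations. The search stops by the time $\delta_j\lambda\ge\sum_t\log(1+R_{j,t})$. The output is a normalized conditional density in the convex hull, so combining it with a supplied task marginal preserves that marginal.

## 4 ATTAINABLE REMAINDERS AND THEIR LIMITS

### 4.1 An oracle inequality below the KL term

**Theorem 1 (Corrected prefix oracle).** *Let $\nu$ be a comparison vector and put $\ell_j=\log_+(\nu_j/\pi_j)$. The predictor (3) satisfies*

$$\mathbb EA(\widehat H)\le\sum_j\nu_jA(h_j)+\frac1K\Bigg[\mathrm{KL}(\nu\|\pi)-\sum_j\nu_j\bigg(\log_+\frac{\sqrt{\delta_j\ell_j}}{175}-3\delta_j\bigg)\Bigg].\tag{4}$$

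*In particular, with every $\delta_j=1/2$,*

$$\mathbb EA(\widehat H)\le\sum_j\nu_jA(h_j)+\frac{\mathrm{KL}(\nu\|\pi)-\frac12\sum_j\nu_j\log(1+\ell_j)+8}{K}.\tag{5}$$

The proof is in Appendices A.1–A.4. One predictor serves all $\nu$. A tolerance is charged only to its own candidate. For example, setting $\delta_{\rm ref}=0$ keeps the excess over a source reference at most $-\log(\pi_{\rm ref})/K$, whatever the other tolerances are.

The denominator is $K$ instead of $K+1$. Once $K\ge\mathrm{KL}(\nu\|\pi)$, this changes the KL term by less than $1/K$, while the saving in the numerator is unbounded. Some such change is necessary in a bound valid at all budgets (Appendix A.5).

A sharper analysis of the original predictor could not give (5).

**Proposition 1 (The prefix average pays the full charge).** *Let the prior be uniform, $M\ge2$ and $K\ge(\log M)^2$. There are a dictionary and a target in it with $\mathbb EA(\bar H_K)\ge(\log M-2)/(K+1)$.*

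### 4.2 A square root enters Kraft's inequality

The charges $r_j=\log(1/\pi_j)$ in (1) satisfy $\sum_je^{-r_j}=1$. For attainable profiles this sum can grow, and the next result gives its rate of growth.

**Theorem 2 (Square-root Kraft inequality).** *Let $r_1,\dots,r_M\ge0$.*

*(a) If $\sum_je^{-r_j}/\sqrt{1+r_j}\le1$, then $(r_j+8)_j$ is attainable at every budget.*

*(b) There is an absolute constant $C\ge2$ such that every profile attainable at budget $K$ satisfies*

$$\sum_{j:\,r_j\le x}e^{-r_j}\le C\sqrt x\qquad\text{whenever }C\le x\le K.\tag{6}$$

Part (b) already holds with a constant task coordinate. It shows that (5) has the right second term for every prior.

**Corollary 1 (Optimality for every prior).** *Put $\ell_j=\log(1/\pi_j)$. The profile $\ell_j-\frac12\log(1+\ell_j)+8$ is attainable at every budget. If $K\ge C+2\max_j\ell_j$, every attainable profile has a coordinate with*

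$$r_j\ge\ell_j-\tfrac12\log(1+\ell_j)-2\log\log(3+\ell_j)-C',$$

*where $C'$ is absolute. If $K\ge\log M\ge C$, the infimum of the attainable constant profiles is*

$$\log M-\tfrac12\log\log M+O(1),$$

*uniformly in $K$ and $M$.*

Appendix A.7 proves both statements.

### 4.3 Leaving the convex hull

Inequality (5) holds at every budget. No estimator has a better second term in a bound of that kind.

**Theorem 3 (Unrestricted estimators).** *For large $M$, let $K$ be the largest integer with $2^{K+1}\sqrt{\log M}\le M$. There is a dictionary of $M$ conditional laws of a binary label with the following property. For every estimator $\widehat h$, some target has $\min_jA(h_j)=0$ and*

$$\mathbb EA(\widehat h)\ge\frac{\log M-\frac12\log\log M-210}{K}.$$

The construction hides the groups of competitors in the unknown law of $Z$ (Appendix A.8).

## 5 RELATED WORK

**Progressive mixing.** Averaging sequential Bayes predictors goes back to Barron (1987). Its oracle inequalities are due to Yang and Barron (1999), Yang (2000) and Catoni (2004). Juditsky et al. (2008) and Audibert (2009) treat other losses. Lecué (2006) proved that the order $\log M/K$ is optimal. Our proof starts from the same chain rule and keeps the final posterior weight, which the classical bound discards.

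**Recent aggregation bounds.** Compton et al. (2026) obtain optimal high-probability rates for well-specified aggregation without bounded ratios. Their benchmark for model aggregation in expectation remains $\log M/(K+1)$. Høgsgaard et al. (2026) prove a remainder $T\log M/(K+1)$ for unaveraged exponential weights at a large enough temperature $T$, with bounded, Lipschitz and strongly convex losses. Vituri and Feder (2024) express misspecified minimax batch regret as a constrained conditional capacity. Theorem 1 is an in-expectation statement that goes below the prior's code length.

**Two-stage estimators and betting.** Moving from a preliminary estimator toward a candidate is the idea behind the star algorithm (Audibert, 2007) and greedy mixture estimation (Li & Barron, 1999). Those methods optimize an empirical criterion. Our direction is the posterior, and the step is limited by (2). The product supermartingale in the proof is a standard betting device (Waudby-Smith & Ramdas, 2024).

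**Regret profiles and random partitions.** Kraft's inequality describes the attainable code lengths (Cover & Thomas, 2006). Koolen (2013) studies attainable regret profiles in online prediction. Theorem 2 addresses that question for batch log loss. Our lower bounds use the partitions of Ewens (1972) and the urn of Blackwell and MacQueen (1973).

## 6 CONCLUSION

The prefix oracle charges a batch predictor the price of a sequential code. One posterior correction saves half the logarithm of that price. It works for arbitrary priors, misspecified targets and unbounded density ratios. Groups of candidates that fail together show that the coefficient cannot be increased.

The improvement is of second order, since the leading term of (1) is optimal. Our constants are not optimized. With the default tolerances, the numerator of (4) falls below $\log(1/\pi_j)$ only when the latter exceeds about $1.3\times10^6$. We claim no numerical gain for the dictionaries used by Anonymous (2026).

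## A PROOFS

The upper and lower bounds can be read separately.

- **The oracle inequality.** Appendix A.1 gives two pointwise inequalities. Appendices A.2 and A.3 bound the cost and the gain of a step. Appendix A.4 combines them.
- **The lower bounds.** Appendix A.5 treats the prefix average and the denominator. Appendix A.6 collects facts on random partitions. Appendices A.7 and A.8 prove Theorems 2 and 3.
- **The scope.** Appendix A.9 records what the lower bounds cover.

### A.1 Two pointwise inequalities

**Lemma 1.** *Let $\lambda>0$, $r\ge0$ and $\gamma=\gamma_\lambda(r)$.*

*(a) $1+\lambda\gamma\ge re^{-\gamma}$.*

*(b) Suppose $\lambda\ge16$, $r>0$ and $0<c\le1$. Put $v=(\log r-\gamma)/\lambda$ and $b=\gamma-v$. Then $b\ge0$ and $1+c\gamma\ge e^{cv}(1+cb/2)$.*

*Proof.* We have $\gamma\ge1-e^{-\gamma}=(r-1)/(\lambda+r)$. Hence

$$1+\lambda\gamma\ge\frac{r(\lambda+1)}{\lambda+r}=re^{-\gamma},$$

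which is (a). The right side equals $e^{\lambda v}$ and is at most $\lambda+1$. Therefore

$$\gamma\ge\frac{e^{\lambda v}-1}{\lambda}\ge v,\qquad v\le\frac{\log(\lambda+1)}\lambda.$$

In particular $b\ge0$. We claim that $\gamma v\le b/2$.

If $v\ge0$, then $b\ge\lambda v^2/2$. Since $\lambda\ge16$,

$$\gamma v=v^2+bv\le b\,\frac{2+\log(\lambda+1)}{\lambda}\le\frac b2.$$

If $v<0$, only the case $\gamma<0$ needs proof. The inequality $1-e^{-y}\le y/(1+y/2)$ for $y\ge0$ gives $|\gamma|(1+\lambda|v|/2)\le|v|$. Thus $\gamma v\le2(|v|-|\gamma|)/\lambda=2b/\lambda\le b/2$.

Finally, $1+c\gamma\ge0$ by (a), so

$$(1+c\gamma)e^{-cv}\ge(1+c\gamma)(1-cv)=1+cb-c^2\gamma v\ge1+cb/2.\qquad\square$$

### A.2 The cost of a step

Fix a candidate $j$ of finite risk. We have $A(H_t)\le A(h_j)-\log w_{t,j}$ and $\log w_{t+1,j}=\log w_{t,j}+\log R_{j,t}$. A log-density ratio with finite KL divergence is integrable. By induction, $A(H_t)$ and $\log w_{t,j}$ are integrable for every $t$.

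Now let $j$ be any candidate, and write

$$w_j=w_{K,j},\qquad W_j=\prod_{t<K}R_{j,t}=\frac{w_j}{\tilde\pi_j},\qquad\Gamma_j(\lambda)=\sum_{t<K}\Big[A(H_t)-A\Big(\frac{\lambda H_t+h_j}{\lambda+1}\Big)\Big].$$

The $t$-th summand lies between $-\log(1+1/\lambda)$ and $A(H_t)$. It equals the conditional mean of $\gamma_\lambda(R_{j,t})$ given $O_1,\dots,O_t$.

For fixed $0\le c\le\lambda$, the factors $1+c\gamma_\lambda(R_{j,t})$ are nonnegative by Lemma 1(a). Successive conditioning and $1+y\le e^y$ give

$$\mathbb E\Big[e^{-c\Gamma_j(\lambda)}\prod_{t<K}\big(1+c\gamma_\lambda(R_{j,t})\big)\Big]\le1.\tag{7}$$

Write $\Gamma_j=\Gamma_j(\lambda_j)$ for the true gain of the selected step, with $\Gamma_j=0$ when $\delta_j=0$.

**Lemma 2.** *For every $j$, $\ \mathbb E[W_j(-\Gamma_j-\delta_j)_+]\le\delta_j$.*

*Proof.* Assume $\delta_j>0$ and fix a grid value $\lambda$. On $\{\lambda_j=\lambda\}$, Lemma 1(a) and (2) give

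$$\prod_{t<K}\big(1+\lambda\gamma_\lambda(R_{j,t})\big)\ge W_je^{-\widehat\Gamma_j(\lambda)}\ge W_je^{-\delta_j\lambda}.$$

Apply (7) with $c=\lambda$, and use $y_+\le e^{\lambda y}/(e\lambda)$. This yields

$$\mathbb E\big[\mathbf 1\{\lambda_j=\lambda\}W_j(-\Gamma_j-\delta_j)_+\big]\le\frac1{e\lambda}.$$

The sum over the grid is $2\delta_j/e\le\delta_j$. $\square$

### A.3 The gain of a step

Put $X_j=1+(\Gamma_j+\delta_j)_+$. A large likelihood ratio rarely occurs together with a small $X_j$.

**Lemma 3.** *Let $\ell>0$ satisfy $\Lambda:=\sqrt{\delta_j\ell}\ge175$, and let $E=\{\log W_j\ge\ell/2\}$. For all $x>0$,*

$$\Pr(E\cap\{X_j\le x\})\le64x/\Lambda.$$

*Proof.* Write $\delta=\delta_j$. Since $X_j\ge1$, we may assume $x\ge1$.

We first locate the selected step. Concavity of the logarithm gives $\widehat\Gamma_j(\lambda)\ge(\log W_j)/(\lambda+1)$. On $E$, rule (2) therefore implies

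$$(\delta\lambda_j)^2\ge\frac{\lambda_j}{\lambda_j+1}\cdot\frac{\Lambda^2}2.$$

Since $\lambda_j\ge2$, this gives $\lambda_j\ge\delta\lambda_j\ge100$. Substituting back gives $\delta\lambda_j\ge0.7\Lambda$.

Fix a grid value $\lambda$ with $\delta\lambda\ge0.7\Lambda$, and work on $E\cap\{\lambda_j=\lambda\}$. The value $\lambda/2$ is on the grid and was rejected. As a function of $\eta=1/(1+\lambda)$, the empirical gain is concave and vanishes at zero. Hence

$$\delta\lambda\ge\widehat\Gamma_j(\lambda)\ge\tfrac12\widehat\Gamma_j(\lambda/2)\ge\delta\lambda/4.\tag{8}$$

All $R_{j,t}$ are positive on $E$. Apply Lemma 1(b) to each of them with $c=1/x$. Let $V$ and $B$ be the sums of the resulting values of $v$ and $b$. Then

$$B\ge0,\qquad V+B=\widehat\Gamma_j(\lambda),\qquad V=\frac{\log W_j-\widehat\Gamma_j(\lambda)}\lambda\ge-\delta.$$

The product in (7) is at least $e^{cV}(1+cB/2)$. If $V\ge0$, this is at least $(1+cV)(1+cB/2)\ge c(V+B)/2$. If $V<0$, it is at least $e^{-c\delta}c(V+B)/2$. By (8), in both cases it is at least $e^{-c\delta}c\delta\lambda/8$.

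If also $X_j\le x$, then $c(\Gamma_j+\delta)\le1$. The integrand in (7) is then at least $\delta\lambda/(8ex)$. Markov's inequality gives

$$\Pr(E\cap\{\lambda_j=\lambda\}\cap\{X_j\le x\})\le\frac{8ex}{\delta\lambda}.$$

The possible values of $\delta\lambda$ are powers of two that are at least $0.7\Lambda$. Their contributions sum to at most $16ex/(0.7\Lambda)\le64x/\Lambda$. $\square$

### A.4 Proof of Theorem 1

The predictor (3) is a convex combination of the densities $(1-\eta_k)H_t+\eta_kh_k$ with weights $w_k/K$. Convexity of $A$ gives

$$KA(\widehat H)\le\sum_{t<K}A(H_t)-\sum_kw_k\Gamma_k.$$

Below, sums over $j$ run over the support of $\nu$, and sums over $k$ run over all candidates. For each such $j$, the chain rule gives

$$\sum_{t<K}\mathbb EA(H_t)=KA(h_j)+\mathbb E\log W_j.$$

Let $\Delta=K[\mathbb EA(\widehat H)-\sum_j\nu_jA(h_j)]$. Averaging over $\nu$ gives

$$\Delta\le\mathrm{KL}(\nu\|\tilde\pi)+\mathbb E\Big[\sum_j\nu_j\log\frac{w_j}{\nu_j}-\sum_kw_k\Gamma_k\Big].\tag{9}$$

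**The tilt pays for harmful steps.** We have

$$-\Gamma_k=(-\Gamma_k-\delta_k)_++1-(X_k-\delta_k).$$

By Lemma 2 and Jensen's inequality,

$$\sum_k\mathbb E\big[w_k(-\Gamma_k-\delta_k)_+\big]\le\sum_k\tilde\pi_k\delta_k\le\log\sum_k\tilde\pi_ke^{\delta_k}=-\log\kappa.$$

This cancels the last term in

$$\mathrm{KL}(\nu\|\tilde\pi)=\mathrm{KL}(\nu\|\pi)+\sum_j\nu_j\delta_j+\log\kappa.$$

Also $\sum_kw_k=1$ and $X_k-\delta_k\ge(1-\delta_k)X_k\ge0$. Define

$$y_j=(1-\delta_j)w_j/\nu_j,\qquad\varphi_j=\log y_j+1-y_jX_j.$$

Drop the nonpositive terms $-w_k(X_k-\delta_k)$ outside the support of $\nu$. Since $-\log(1-\delta_j)\le2\delta_j$, inequality (9) gives

$$\Delta\le\mathrm{KL}(\nu\|\pi)+3\sum_j\nu_j\delta_j+\sum_j\nu_j\mathbb E\varphi_j.\tag{10}$$

**The remaining terms are negative.** Maximizing over $y_j$ shows that $\varphi_j\le-\log X_j\le0$. This suffices when $\Lambda=\sqrt{\delta_j\ell_j}$ is at most $175$.

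Otherwise take $E$ from Lemma 3 with $\ell=\ell_j$. Outside $E$, using $\kappa\ge e^{-1/2}$,

$$\log y_j\le\log W_j+\log(\tilde\pi_j/\nu_j)\le-\ell_j/2+1/2.$$

Since $\ell_j\ge2\Lambda^2$, this gives $\varphi_j\le3/2-\Lambda^2\le-\log(\Lambda/64)$. On $E$ we use $\varphi_j\le-\log X_j$. Together,

$$\varphi_j\le-\log\frac\Lambda{64}+\mathbf 1_E\log_+\frac\Lambda{64X_j}.$$

By Lemma 3, the last term exceeds $u>0$ with probability at most $e^{-u}$. Its mean is therefore at most one. As $64e<175$, we obtain $\mathbb E\varphi_j\le-\log(\Lambda/175)$. With (10), this proves (4).

For $\delta_j=1/2$,

$$\log_+\frac{\sqrt{\ell_j/2}}{175}=\frac12\log\max\Big(1,\frac{\ell_j}{61250}\Big)\ge\frac12\log\frac{1+\ell_j}{61251}.$$

Since $\frac32+\frac12\log61251<8$, inequality (5) follows. $\square$

### A.5 The prefix average and the denominator

**Proof of Proposition 1.** Let $Z$ be constant and $U\in\{0,1\}$. Put $L=\log M$ and $a=L/(K+1)$. The target and $h_1$ are the point mass at zero. Every other candidate gives zero the probability $e^{-a}$.

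Write $H_t(0)=1-x_t$ for the Bayes predictors under the uniform prior, so $0\le x_t\le1-e^{-a}$. On this interval, convexity gives

$$x\ge\frac{1-e^{-a}}a\,[-\log(1-x)]\ge(1-a/2)[-\log(1-x)].$$

Moreover $\prod_{t=0}^KH_t(0)\le1/M+e^{-a(K+1)}=2/M$. Hence

$$(K+1)A(\bar H_K)\ge\sum_{t=0}^Kx_t\ge(1-a/2)(L-\log2)\ge L-2,$$

because $aL\le1$. $\square$

**The denominator.** This example uses the Reed–Solomon code. Fix $K$ and a prime $q$. Index the candidates by the $M=q^{K+1}$ polynomials $f$ of degree at most $K$ over $\mathbb F_q$, and let candidate $f$ predict $U=f(Z)$.

Draw the target polynomial uniformly, and let $Z$ be uniform on $\mathbb F_q$. Given $K$ observations, the label at any new point is uniform. Thus $K+1$ times the average risk of any estimator is at least $(1-K/q)\log M$. This is $\log M-o(1)$ as $q\to\infty$. So (5) would be false with denominator $K+1$.

### A.6 Random partitions

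An Ewens partition of $n$ items with parameter $\vartheta$ has probability $\prod_{\mathcal B}\vartheta(|\mathcal B|-1)!/\vartheta^{(n)}$. The product runs over its cells, and $\vartheta^{(n)}=\vartheta(\vartheta+1)\cdots(\vartheta+n-1)$. Two given items share a cell with probability $1/(1+\vartheta)$.

Give each cell an independent mark with law $Q$ on a finite set. Each item inherits the mark of its cell. The weight of a marked partition factorizes over the marks $\sigma$ into Ewens weights with parameters $\vartheta Q_\sigma$. This gives three standard facts (Ewens, 1972; Blackwell & MacQueen, 1973).

- **(F1)** An assignment of marks to items, with counts $N_\sigma$, has probability $\prod_\sigma(\vartheta Q_\sigma)^{(N_\sigma)}/\vartheta^{(n)}$.
- **(F2)** The indicators of carrying mark $\sigma$ are distributed as conditionally i.i.d. $\mathrm{Bern}(\Theta)$ variables, where $\Theta\sim\mathrm{Beta}(\vartheta Q_\sigma,\vartheta-\vartheta Q_\sigma)$.
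- **(F3)** Given the marks of all items, two items with mark $\sigma$ share a cell with probability $1/(1+\vartheta Q_\sigma)$.

**Lemma 4.** *Let $\Theta\sim\mathrm{Beta}(3,\vartheta-3)$. Given $\Theta$, let $T$ be a sum of independent Bernoulli variables with total mean at least $m\Theta$. Then*

$$\mathbb E\frac1{(T+1)(T+2)}\le\frac{\vartheta^2}{2m^2}.$$

*Proof.* The conditional expectation is

$$\int_0^1(1-s)\,\mathbb E[s^T\mid\Theta]\,ds\le\int_0^1(1-s)e^{-m\Theta(1-s)}ds\le(m\Theta)^{-2}.$$

Also $\mathbb E\Theta^{-2}=(\vartheta-1)(\vartheta-2)/2$. $\square$

### A.7 The square-root Kraft inequality

**Proof of Theorem 2(a).** Choose a prior with $\pi_j\ge e^{-r_j}/\sqrt{1+r_j}$. The function $\psi(\ell)=\ell-\frac12\log(1+\ell)$ is increasing on $[0,\infty)$. Hence

$$\psi\big(\log(1/\pi_j)\big)\le\psi\big(r_j+\tfrac12\log(1+r_j)\big)\le r_j.$$

Apply (5) to point masses. $\square$

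**Proof of Theorem 2(b).** Put $c=7056e^4+1$. We show that every attainable profile satisfies

$$\sum_{j:\,x/2<r_j\le x}e^{-r_j}<2e^c\sqrt x\qquad(c\le x\le K).\tag{11}$$

This implies (6). Indeed, raising all coordinates below $c$ to $c$ preserves attainability. Applying (11) at $x=c$ shows that at most $2e^{2c}\sqrt c$ coordinates satisfy $r_j\le c$. Each contributes at most one to (6). The remaining coordinates are covered by summing (11) over those of $x,x/2,x/4,\dots$ that are at least $c$.

Suppose (11) fails, and let $I$ be its index set.

*The dictionary.* Put

$$a=x/K\le1,\qquad p=e^{-a/2},\qquad p_j=e^{-(r_j+c)/K},\qquad s_j=p_j/p.$$

Since $x/2<r_j+c\le2x$, we have $e^{-2a}\le p_j\le p$. The failure of (11) means that $\sum_{j\in I}p_j^K\ge2\sqrt x$.

Let $Z$ be constant and $U\in\{0,1\}^I$. Let $\mu$ be the product of the laws $\mathrm{Bern}(p_j)$. For $j\in I$, define the probability mass function

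$$h_j(u)=\mu(u)\,u_j/p_j.$$

Candidates outside $I$ are copies of one of these. A weight rule thus returns a probability vector $w$ on $I$.

*The random target.* Draw $J\in I$ with probability proportional to $p_j^K$. Draw an Ewens partition of $I\setminus\{J\}$ with parameter $\vartheta=3p^{-K}$. Given these, one observation is generated as follows.

Each cell receives an independent $\mathrm{Bern}(p)$ bit, and $\xi_j$ is the bit of the cell containing $j$. Each $j\ne J$ also receives an independent bit $\zeta_j\sim\mathrm{Bern}(s_j)$. Set $\xi_J=\zeta_J=1$ and $u_j=\xi_j\zeta_j$.

The risk of $h_J$ is finite. For a fresh observation $u$ from this target,

$$A\Big(\sum_jw_jh_j\Big)-A(h_J)=\frac{r_J+c}K-\mathbb E_u\log Y,\qquad Y=\sum_j\frac{w_ju_j}{p_j}.\tag{12}$$

*The posterior.* Let $\mathcal G$ be generated by all bits $\xi_j,\zeta_j$ of the $K$ training observations. The vector $w$ is $\mathcal G$-measurable. Let $S$ be the set of indices whose bits all equal one. Put $N=|S|$ and $\beta=\sum_{j\in S}w_j$. Always $J\in S$.

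Regard the $K$ bits of a cell as its mark. By (F1), the likelihood of the $\xi$-array given $J=j$ is the same for every $j\in S$. The likelihood of the $\zeta$-array is proportional to $s_j^{-K}$. The prior probability is proportional to $s_j^K$. Hence $J$ is uniform on $S$ given $\mathcal G$.

The all-ones mark has $\vartheta Q_\sigma=3$. By (F3), given $\mathcal G$ and $J$, two members of $S\setminus\{J\}$ share a cell with probability $1/4$.

*The gain available to a weight rule.* For $j\ne J$, the fresh variable $u_j/p_j$ has mean one. Since $1/p_j-1\le e^{2a}-1\le7a$,

$$\mathbb E[Y-1\mid\mathcal G]\le7a\beta/N.$$

Given the target and $\mathcal G$, the variance of $Y$ is at least the variance of its conditional mean given the fresh cell bits. The latter is

$$\Big(\frac1p-1\Big)\sum_{\mathcal B}\Big(\sum_{j\in\mathcal B}w_j\Big)^2.$$

Use $1/p-1\ge a/2$, the pair probability $1/4$ and Jensen's inequality. For $N\ge2$ they give

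$$\mathbb E[(Y-1)^2\mid\mathcal G]\ge\frac a8\,\mathbb E[(\beta-w_J)^2\mid\mathcal G]\ge\frac a8\beta^2\Big(1-\frac1N\Big)^2\ge\frac{a\beta^2}{32}.$$

Since $0\le Y\le e^2$, Taylor's theorem gives $\log Y\le Y-1-(Y-1)^2/(2e^4)$. Therefore

$$\mathbb E[\log Y\mid\mathcal G]\le a\Big(\frac{7\beta}N-\frac{\beta^2}{64e^4}\Big)\le\frac{784e^4a}{N^2}.\tag{13}$$

The final bound also holds for $N=1$, by the linear estimate alone.

*The number of survivors.* Given $J$, fact (F2) shows that $T=N-1$ satisfies Lemma 4 with

$$m=\sum_{j\ne J}s_j^K=\frac\vartheta3\sum_{j\ne J}p_j^K\ge\frac\vartheta3(2\sqrt x-1)\ge\frac{\vartheta\sqrt x}3.$$

Thus $\mathbb EN^{-2}\le2\,\mathbb E[1/((T+1)(T+2))]\le9/x$. By (13), $K\,\mathbb E\log Y\le7056e^4=c-1$.

Average (12) over the target and the sample. The mean excess risk over $h_J$ is at least $(\mathbb Er_J+1)/K$. Attainability bounds it by $\mathbb Er_J/K$. This contradiction proves (11). $\square$

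**Proof of Corollary 1.** The first statement is (5) for point masses.

For the second, let $I_i=\{j:2^{i-1}\le1+\ell_j<2^i\}$ for $i\ge1$. Since $\sum_i1/(2i^2)<1$, some $i$ has $\pi(I_i)\ge1/(2i^2)$. Put $s=\min_{j\in I_i}(\ell_j-r_j)$. If $s\le0$, the claim is immediate.

Otherwise take $x=\max(C,2^i)\le K$. Then $r_j\le x$ on $I_i$, and (6) gives $e^s/(2i^2)\le C\sqrt x$. Hence

$$s\le\frac i2\log2+2\log i+O(1).$$

At the minimizing index, $i\le1+\log_2(1+\ell_j)$. This proves the claim.

Finally, let $r\le\log M$ be an attainable constant profile. Inequality (6) at $x=\log M$ gives $Me^{-r}\le C\sqrt{\log M}$. The matching upper bound is (5) with the uniform prior. $\square$

### A.8 Proof of Theorem 3

Let $Z\in\{0,1\}^M$, $U\in\{0,1\}$ and $h_j(u\mid z)=\mathbf 1\{u=z_j\}$. Put $L=\log M$ and $\vartheta=3\cdot2^{K+1}$.

Draw $J$ uniformly, and draw an Ewens partition of the other indices with parameter $\vartheta$. In each observation, $J$ and every cell receive independent fair bits. The coordinates of $Z$ are the inherited bits, and $U$ is coordinate $J$. Thus $A(h_J)=0$.

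Consider the $K$ training inputs together with one test input. Each index $j$ has a history $\sigma_j\in\{0,1\}^{K+1}$. Let $N_\sigma$ count the indices with history $\sigma$. Every mark has $\vartheta Q_\sigma=3$. By (F1), the likelihood of the inputs given $J=j$ is proportional to

$$\prod_\sigma3^{(N_\sigma-\mathbf 1\{\sigma=\sigma_j\})}=\frac{\prod_\sigma3^{(N_\sigma)}}{N_{\sigma_j}+2}.$$

Given the inputs, the probability that $\sigma_J=\sigma$ is therefore proportional to $f(N_\sigma)$, where $f(n)=n/(n+2)$.

The training labels reveal the first $K$ bits of $\sigma_J$. Let $N_0,N_1$ be the counts of the two possible completions. The test label equals one with conditional probability

$$q=\frac{f(N_1)}{f(N_0)+f(N_1)}.$$

Since $f\le1$, we have $|2q-1|\le1-\min\{f(N_0),f(N_1)\}$. Hence

$$(2q-1)^2\le\frac4{(N_0+2)^2}+\frac4{(N_1+2)^2}.$$

Given $J$, its history is independent of the other histories. By (F2), each of $N_0,N_1$ is at least a count satisfying Lemma 4 with $m=M-1$. The choice of $K$ gives

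$$\mathbb E(2q-1)^2\le\frac{4\vartheta^2}{(M-1)^2}\le\frac{16\vartheta^2}{M^2}\le\frac{144}L.$$

The label is a function of the input under each target, so conditional KL risk equals expected log loss. The average risk of any estimator is thus at least the expected binary entropy of $q$. Bounding KL divergence by $\chi^2$ shows that this entropy is at least $\log2-(2q-1)^2$.

Finally, $K\le L/\log2$, and maximality of $K$ gives $K\log2>L-\frac12\log L-2\log2$. Therefore $K$ times the average risk is at least

$$L-\tfrac12\log L-2\log2-\frac{144}{\log2}\ge L-\tfrac12\log L-210.$$

Some target has at least the average risk. $\square$

### A.9 Scope of the lower bounds

The examples use finite alphabets. They embed in $\mathbb R\times\mathbb R^7$ by sending task letters to points and residual letters to uniform laws on disjoint unit cubes.

Zeros in the candidates are inessential. In Appendix A.7, replace $h_j$ by $(1-\epsilon)h_j+\epsilon\mu$. This multiplies $Y-1$ by $1-\epsilon$ and leaves the final bound in (13) unchanged. In Appendix A.8, mix each candidate with a fair coin in the same proportion. In both cases the comparator's risk rises by at most $-\log(1-\epsilon)$.

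For constant profiles, the upper and lower bounds agree up to $O(1)$. For general priors they agree up to the term $2\log\log(3+\ell_j)+O(1)$ in Corollary 1, which we have not removed. Theorem 2(b) concerns weight rules at all budgets in its range. Theorem 3 concerns all estimators at the stated budget, and makes no claim about estimators outside the hull at larger budgets.
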